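# A Short Proof of Exponential Price Discovery for the ZeroSwap Market Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker without a price oracle has to learn the external price from the trades it receives. The central guarantee for ZeroSwap, the market maker of Nadkarni et al., says that after a single price jump the Bayesian zero-profit quotes converge to the external price and the spread vanishes exponentially fast. We give a self-contained proof, about a page long, for every jump distribution with a finite mean. It uses one potential function, which shrinks in expectation by a fixed factor with each trader. The rate is explicit, does not depend on the jump distribution, and applies to the pricing error as well as the spread.

## 1 Introduction

A market maker loses money to traders who know the value of an asset and earns money from those who do not. Glosten and Milgrom [1] identified the quotes at which these amounts cancel, and showed how such quotes absorb the information in the order flow.

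The speed of this process matters in Decentralized Finance, where a market maker may have only one block of trades from which to recover a new price. Nadkarni, Hu, Rana, Jin, Kulkarni and Viswanath [2] state that it is exponential for a general jump distribution. This is the first of their three theorems. We treat it as their main theorem, since their other claims of exponential convergence are derived from it.

Their proof has four parts: a likelihood computation for two-valued jumps, a martingale bound on the spread, a consistency argument, and a variance reduction inequality that rests on several further lemmas. The last part also assumes that the squared gap between the ask and the posterior mean stays above a fixed multiple of the posterior variance. That assumption fails even for two-valued jumps (Section 4.1). We replace the variance by a quantity that is always comparable to the spread. Our contributions are as follows.

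**A short proof of exponential convergence.** A single contraction inequality gives the decay of the spread, its rate, and convergence to the correct price. It needs only the Jensen and Cauchy–Schwarz inequalities, and no assumption on the beliefs. The statement is Theorem 1 in Section 4, and the whole proof is Appendix A.1.

**The other guarantees for ZeroSwap.** The remaining two theorems of [2] do not hold as printed. Our inequality gives a corrected stability result for a random walk price (Section 4.2), and we give a counterexample to the risk bound for the reward-maximizing policy (Section 5). Neither is used to prove Theorem 1.

## 2 Related work

The problem comes from market microstructure, while the proof is closer to arguments in sequential statistics.

**Optimal market making:** The model and the martingale bound on the sum of squared spreads are due to [1]. That bound gives no exponential rate. For a two-valued price the posterior log-odds form a random walk with drift, so exponential convergence is classical; see [2, 3]. Later work treats Gaussian and lognormal models by Kalman filtering [4], and proves posterior consistency in a limit order book with heavy-tailed noise [5]. The closest work to ours is [2]. We know of no other argument for an exponential rate in this model with a general prior.

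**Noisy binary search:** Probabilistic bisection locates a hidden point by noisy comparisons with the posterior median, and is known to converge geometrically [6, 7, 8]. Those results do not apply directly here. Zero-profit quotes are expectiles [9] of the posterior, and almost all of its mass may lie on one side of them.

**Square roots of martingales:** Taking the square root of a nonnegative martingale turns its fluctuations into a downward drift. We borrow this idea from the theory of Hellinger integrals [10]. Our addition is to apply it to the posterior values of a call and a put whose common strike is chosen again after each trade.

## 3 Price and trader behaviour model

We use the model of [2]. Traders arrive once every $1/\lambda$ time slots, and $t=0,1,2,\dots$ counts the arrivals. A rate that is exponential in $t$ is therefore exponential in clock time.

**External price process:** The external price jumps once, at time $0$, to a hidden value $X\sim\mathcal D$. The market maker knows $\mathcal D$, which is any distribution on $\mathbb R$ with a finite mean.

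**Market maker:** Before arrival $t$, the market maker posts an ask $p_a^t$ and a bid $p_b^t$. The spread is $S_t=p_a^t-p_b^t$.

**Trader behavior:** The trader buys ($d_t=+1$), sells ($d_t=-1$) or abstains ($d_t=0$). Independently of everything else, the trader is informed with probability $\alpha\in(0,1)$. An informed trader buys if $X>p_a^t$, sells if $X<p_b^t$, and otherwise abstains. An uninformed trader buys or sells on a fair coin toss. Put $\beta=(1-\alpha)/2$. Given $X$ and the past, a buy and a sell have respective probabilities

$$\beta+\alpha\mathbf I_{\{X>p_a^t\}}\qquad\text{and}\qquad \beta+\alpha\mathbf I_{\{X<p_b^t\}}. \tag{1}$$

**Objective:** Let $E_t$ denote expectation given $d_0,\dots,d_{t-1}$. There are finitely many such histories, and we consider only those of positive probability. The zero-profit condition is

$$p_a^t=E_t[X\mid d_t=+1],\qquad p_b^t=E_t[X\mid d_t=-1]. \tag{2}$$

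**Interpreting the assumptions:** A finite mean is needed for (2) to make sense. When $\alpha=0$, trades carry no information. When $\alpha=1$, every trade loses money, so (2) cannot hold for a trade of positive probability.

## 4 Bayesian algorithm for known parameters

### 4.1 Details and intuition

The Bayesian algorithm of [2] solves (2), observes $d_t$, and updates its belief by Bayes' rule. Write $m_t=E_t[X]$, and let

$$U_t(c)=E_t[(X-c)^+],\qquad L_t(c)=E_t[(c-X)^+]$$

be the values of a call and a put with strike $c$. They obey put–call parity,

$$U_t(c)-L_t(c)=m_t-c. \tag{3}$$

At $c=m_t$ both equal $\delta_t:=\tfrac12E_t|X-m_t|$.

By (1), the ask condition in (2) reads $E_t[(X-p_a^t)(\beta+\alpha\mathbf I_{\{X>p_a^t\}})]=0$. The bid condition is symmetric, so (2) is equivalent to

$$\beta(p_a^t-m_t)=\alpha U_t(p_a^t),\qquad \beta(m_t-p_b^t)=\alpha L_t(p_b^t). \tag{4}$$

The functions $U_t$ and $L_t$ are nonnegative and $1$-Lipschitz, with $U_t$ nonincreasing and $L_t$ nondecreasing. Each equation thus has exactly one solution, and $p_b^t\le m_t\le p_a^t$.

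The posterior variance is a poor guide to these quotes. If $X\in\{0,1\}$, the variance equals $\delta_t$, while (4) gives $(p_a^t-m_t)^2\le(\alpha/\beta)^2\delta_t^2$. The ratio that [2, Appendix A.2] assumes to be bounded below therefore tends to zero as the price is learned. We measure uncertainty instead by the potential

$$\Phi_t=\min_{c\in\mathbb R}\Big(\sqrt{U_t(c)}+\sqrt{L_t(c)}\Big). \tag{5}$$

The minimum is attained, because the expression is continuous in $c$ and, by (3), at least $\sqrt{|m_t-c|}$.

### 4.2 Theoretical guarantees

Define the pricing error $e_t=|p_a^t-X|+|p_b^t-X|$. Since $0\le S_t\le e_t$, it also controls the spread.

**Theorem 1.** *Let $\alpha\in(0,1)$, let $\mathcal D$ have a finite mean, and set*

$$\kappa=1-\frac{\alpha^2(1-\alpha)^2}{128},\qquad K=\sqrt{\frac{8\,E|X-EX|}{1-\alpha}}.$$

*Then the Bayesian algorithm satisfies $E\sqrt{e_t}\le K\kappa^t$ for all $t$. Moreover:*

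1. *Almost surely, $p_a^t-p_b^t\le e_t\le\kappa^t$ for all sufficiently large $t$.*
2. *For every $\epsilon>0$, both $\Pr[|p_a^t-X|\ge\epsilon]$ and $\Pr[|p_b^t-X|\ge\epsilon]$ are at most $K\kappa^t/\sqrt\epsilon$.*
3. *If $\mathcal D$ has finite variance $s^2$, then $E[p_a^t-p_b^t]\le E[e_t]\le 4s\,\kappa^{2t/3}/(1-\alpha)$.*

Thus the spread vanishes exponentially and both quotes converge exponentially to the external price. Part 1 also holds conditionally on $X=x$ for $\mathcal D$-almost every $x$. For a discrete prior, this covers every possible value of the jump.

The convergence of the quotes is printed in [2] as $\Pr[|p_a^t-X|>0]\to0$. The version stated and argued in its appendix has an arbitrary threshold $\epsilon>0$, as in part 2. This is the only possible reading, since for a two-valued prior the quotes always lie strictly between the two values. For integer prices, part 2 with $\epsilon=1/2$ shows that the rounded quotes equal $X$ exactly, except with exponentially small probability.

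The intuition for the proof is to freeze the strike that attains (5). The call and the put are then martingales, and their difference tracks the posterior mean. A buy moves the mean to the ask and a sell moves it to the bid, and each move has size of order $\Phi_t^2$. One of the two martingales must fluctuate on that scale, so its square root loses a fixed fraction of $\Phi_t$ on average. Choosing a new strike only lowers the potential further. The proof is in Appendix A.1.

The same inequality applies when the price follows the random walk of [2]. This walk starts at a known value, and in each slot it moves by $+1$ or $-1$ with probability $\sigma/2$ each. Let $\xi$ be its displacement between two arrivals.

**Theorem 2.** *For the random walk price, the following hold with constants depending only on $\alpha$.*

- *With no traders, the spread after $T\ge1/\sigma$ slots is $\Theta(\sqrt{\sigma T})$.*
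- *For $\lambda>0$, we have $(E\sqrt{S_t})^2=\Theta(E|\xi|)$ uniformly in $t\ge1$.*
- *For $\lambda>0$, we have $\frac1T\sum_{t=1}^TE[S_t]=O(\sqrt{\sigma/\lambda})$, and this order is exact when $\sigma/\lambda\ge1$.*

Hence any positive arrival rate stabilizes the spread. For sparse trading its size is $\sqrt{\sigma/\lambda}$, rather than the $\sigma/\lambda$ in the second theorem of [2]. The proof is in Appendix A.2, along with an example showing that the Kullback–Leibler exponent in that theorem does not hold for the expected spread.

## 5 Data-driven algorithm for unknown parameters

The model-free market maker of [2] pays the cost $n_t^2+\mu S_t^2$. Here $\mu\ge0$ and $n_t=d_{t-H}+\dots+d_t$, with $d_t=0$ for $t<0$. The risk of a policy $\pi$ over $T$ arrivals is

$$R^\pi=E\sum_{t<T}\big[(p_a^t-X)^2+(p_b^t-X)^2\big].$$

The third theorem of [2] bounds the risk of a cost-minimizing policy $\pi^*$ by a constant multiple of the risk of the Bayesian policy $\pi_B$. Its proof works with the undiscounted total cost and with quotes on a grid. The bound fails in that setting.

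**Proposition 3.** *Let $X$ be uniform on $\{0,1\}$ and let $H\ge2$. Let $\pi^*$ minimize the expected total cost among policies with quotes $p_b^t\le p_a^t$ in $\{0,1\}$. Then*

$$R^{\pi^*}\ge(1-1/H)\beta^HT-o(T),$$

*while $R^{\pi_B}$ is bounded in $T$.*

The reason is that a policy can cancel a run of noise buys by overpricing the asset to attract informed sellers. The argument in [2] treats the trades as independent given the whole sequence of quotes, which rules out this feedback. The proof is in Appendix A.3.

## 6 Discussion

**Why one inequality suffices:** The quantity $\Phi_t^2$ is comparable both to the spread and to the expected pricing error, for every belief. Its decay therefore replaces the separate arguments for the spread, for consistency and for the rate.

**Remaining questions:** We have not optimized $\kappa$. For the random walk, Theorem 2 bounds the half-moment of the spread at every arrival, but bounds its mean only on average over time. We do not prove a uniform bound on the mean at each arrival.

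## References

1. L. R. Glosten and P. R. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *Journal of Financial Economics* 14, 1985.
2. V. Nadkarni, J. Hu, R. Rana, C. Jin, S. Kulkarni and P. Viswanath. ZeroSwap: Data-driven optimal market making in DeFi. arXiv:2310.09413, 2023.
3. L. Touzo, M. Marsili and D. Zagier. Information thermodynamics of financial markets: the Glosten-Milgrom model. arXiv:2010.01905, 2020.
4. V. Nadkarni, S. Kulkarni and P. Viswanath. Adaptive curves for optimally efficient market making. *AFT*, 2024. arXiv:2406.13794.
5. U. Çetin, M. Lin and G. Livieri. When large trades are not (automatically) news: liquidity tail risk and price discovery. arXiv:2607.01198, 2026.
6. M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii* 10(3), 1974.
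7. R. Waeber, P. I. Frazier and S. G. Henderson. Bisection search with noisy responses. *SIAM Journal on Control and Optimization* 51, 2013.
8. Probabilistic bisection algorithm provably achieves exponential convergence. *ICML*, 2026. icml.cc/virtual/2026/poster/63131.
9. W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica* 55, 1987.
10. S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics* 49, 1948.

## A Theoretical guarantees

### A.1 Proof of Theorem 1

We first compare the spread and the potential with $\delta_t$.

**Lemma 4.** *We have $2\alpha\delta_t\le S_t\le 2\alpha\delta_t/\beta$ and $\delta_t\le\Phi_t^2\le4\delta_t$.*

*Proof.* Let $h=p_a^t-m_t\ge0$. Since $\delta_t-h\le U_t(p_a^t)\le\delta_t$, equation (4) gives $\alpha(\delta_t-h)\le\beta h\le\alpha\delta_t$. As $\alpha+\beta\le1$, it follows that $\alpha\delta_t\le h\le\alpha\delta_t/\beta$. The same bounds hold for $m_t-p_b^t$, and adding gives the first claim.

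For the second, $U_t(c)\ge\delta_t$ when $c\le m_t$, and $L_t(c)\ge\delta_t$ when $c\ge m_t$. Hence $\Phi_t\ge\sqrt{\delta_t}$. Taking $c=m_t$ gives $\Phi_t\le2\sqrt{\delta_t}$. ∎

Next, we show that each arrival contracts the potential.

**Lemma 5.** *We have $E_t[\Phi_{t+1}]\le\kappa\,\Phi_t$.*

*Proof.* If $\Phi_t=0$, the belief is a point mass and $\Phi_{t+1}=0$. Otherwise, let $c$ attain (5) at time $t$, and put

$$u=\sqrt{U_t(c)},\quad l=\sqrt{L_t(c)},\quad u'=\sqrt{U_{t+1}(c)},\quad l'=\sqrt{L_{t+1}(c)}.$$

Then $\Phi_t=u+l$ and $\Phi_{t+1}\le u'+l'$. It suffices to show that

$$\Delta:=(u-E_tu')+(l-E_tl')\ \ge\ (1-\kappa)\Phi_t.$$

The tower property gives $E_t[u'^2]=u^2$ and $E_t[l'^2]=l^2$. By Jensen's inequality both brackets in $\Delta$ are nonnegative, so

$$E_t[(u'-u)^2]=2u(u-E_tu')\le2\Phi_t\Delta,\qquad E_t[(u'+u)^2]\le4u^2.$$

Cauchy–Schwarz now gives $E_t|u'^2-u^2|\le2u\sqrt{2\Phi_t\Delta}$, and likewise for $l$. By (3), $m_{t+1}-m_t=(u'^2-u^2)-(l'^2-l^2)$. Therefore

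$$E_t|m_{t+1}-m_t|\le2\Phi_t\sqrt{2\Phi_t\Delta}. \tag{6}$$

By (2), $m_{t+1}$ equals $p_a^t$ after a buy and $p_b^t$ after a sell. Each has probability at least $\beta$, so Lemma 4 gives

$$E_t|m_{t+1}-m_t|\ge\beta S_t\ge2\alpha\beta\delta_t\ge\tfrac12\alpha\beta\,\Phi_t^2. \tag{7}$$

Comparing (6) and (7) yields $\Delta\ge\alpha^2\beta^2\Phi_t/32=(1-\kappa)\Phi_t$. ∎

We now deduce the theorem. The triangle inequality gives $e_t\le2|X-m_t|+S_t$. By Lemma 4,

$$E_t[e_t]\le4\delta_t+\frac{2\alpha\delta_t}{\beta}=\frac{4\delta_t}{1-\alpha}\le\frac{4\Phi_t^2}{1-\alpha}.$$

Jensen's inequality, Lemma 5 and $\Phi_0\le2\sqrt{\delta_0}$ then give

$$E\sqrt{e_t}\le\frac{2E[\Phi_t]}{\sqrt{1-\alpha}}\le\frac{2\Phi_0\,\kappa^t}{\sqrt{1-\alpha}}\le K\kappa^t.$$

By Markov's inequality, $\Pr[e_t\ge\epsilon]\le K\kappa^t/\sqrt\epsilon$, which proves part 2. With $\epsilon=\kappa^t$ these probabilities are summable, so the Borel–Cantelli lemma proves part 1.

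For part 3, both $X-m_t$ and $2\delta_t=E_t|X-m_t|$ have $L^2$ norm at most $s$. Hence $\|e_t\|_2\le2s+\alpha s/\beta=2s/(1-\alpha)$. Also $K^2\le8s/(1-\alpha)$, so Hölder's inequality gives

$$E[e_t]\le\big(E\sqrt{e_t}\big)^{2/3}\big(E[e_t^2]\big)^{1/3}\le\frac{32^{1/3}s}{1-\alpha}\,\kappa^{2t/3}\le\frac{4s}{1-\alpha}\,\kappa^{2t/3}.\qquad∎$$

### A.2 Proof of Theorem 2

Let $X_t$ be the price at arrival $t$, and define $m_t,\delta_t,\Phi_t$ from the belief over $X_t$. Both lemmas above hold for any belief with a finite mean.

**Spread in the absence of trades.** A displacement $Y$ of the walk with variance $v$ has $E[Y^4]\le v+3v^2$. Hölder's inequality gives $v\le(E|Y|)^{2/3}(E[Y^4])^{1/3}$, so

$$\sqrt v/2\le E|Y|\le\sqrt v\qquad\text{for }v\ge1. \tag{8}$$

Taking $v=\sigma T$ and applying Lemma 4 proves the first claim.

**Spread in the presence of trades.** Adding an independent copy of $\xi$ to the price raises each call and put value by at most $E|\xi|/2$. It therefore raises the potential by at most $\sqrt{2E|\xi|}$. Applying Lemma 5 to the preceding trade gives

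$$E[\Phi_{t+1}]\le\kappa E[\Phi_t]+\sqrt{2E|\xi|}.$$

Since $\Phi_0=0$, we get $E[\Phi_t]\le\sqrt{2E|\xi|}/(1-\kappa)$.

For $t\ge1$ and given the history, $X_t-m_t$ is the sum of a copy of $\xi$ and an independent centered variable. Jensen's inequality gives $2\delta_t\ge E|\xi|$, so $S_t\ge\alpha E|\xi|$. Together with $S_t\le2\alpha\Phi_t^2/\beta$, this proves the second claim.

The third claim uses the martingale argument of [1]. As in (7), a buy and a sell each have probability at least $\beta$, so $E_t[(m_{t+1}-m_t)^2]\ge\beta S_t^2/2$. The increments of $m_t$ are orthogonal and $m_{T+1}=E_{T+1}[X_T]$. Hence

$$\frac\beta2\sum_{t=1}^TE[S_t^2]\le\operatorname{var}(m_{T+1})\le\operatorname{var}(X_T)=\frac{\sigma T}{\lambda}.$$

Cauchy–Schwarz gives the upper bound. The lower bound follows from $S_t\ge\alpha E|\xi|$ and (8). ∎

**The exponent after a single jump.** Let $X$ be uniform on $\{0,1\}$ and let $t$ be even. The first $t$ trades contain equally many buys and sells with probability

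$$\binom t{t/2}2^{-t}(1-\alpha^2)^{t/2}\ge\frac{(1-\alpha^2)^{t/2}}{t+1}.$$

On this event the belief is uniform and $S_t=\alpha$. So $E[S_t]$ decays with exponent at most $-\frac12\log(1-\alpha^2)$. Comparing power series shows that this is strictly less than the Kullback–Leibler divergence $\alpha\log\frac{1+\alpha}{1-\alpha}$ given in [2].

### A.3 Proof of Proposition 3

Under $\pi_B$ we have $e_t\le2$, so the risk at arrival $t$ is at most $e_t^2\le2^{3/2}\sqrt{e_t}$. Theorem 1 then shows that $R^{\pi_B}$ is bounded.

For any policy, let $z_t=\mathbf I_{\{X>p_a^t\}}-\mathbf I_{\{X<p_b^t\}}$. Given $X$, the past and the current quotes, $d_t$ has mean $\alpha z_t$ and second moment $1-\alpha+\alpha z_t^2$. Let $w_{it}$ count the sums $n_0,\dots,n_{T-1}$ that contain both $d_i$ and $d_t$. Expanding the squares, the expected total cost is a constant independent of the policy plus

$$G^\pi=E\sum_{t<T}g_t,\qquad g_t=\alpha w_{tt}z_t^2+2\alpha z_t\sum_{0\le i<t}w_{it}d_i+\mu S_t^2.$$

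We have $w_{tt}\le H+1$ and $\sum_{0\le i<t}w_{it}\le H(H+1)/2$, with equality in both when $H\le t<T-H$. For quotes in $\{0,1\}$, an arrival with $z_t\ne0$ contributes at least $1$ to the risk. Hence

$$G^{\pi^*}\ge-\alpha H(H+1)R^{\pi^*}. \tag{9}$$

Now consider the following policy $\pi$, whose ask and bid always coincide.

1. Quote $0$ for the first $\lceil\sqrt T\rceil$ arrivals. Guess $X=0$ if some trader abstains, and $X=1$ otherwise.
2. If the guess is $0$, quote $1$ whenever the last $H$ trades were all buys, and quote $0$ otherwise.
3. If the guess is $1$, quote $0$ whenever the last $H$ trades were all sells, and quote $1$ otherwise.

The guess is wrong with probability at most $(1-\alpha)^{\sqrt T}$. Suppose it is right, and let $\lceil\sqrt T\rceil+H\le t<T-H$. By (1), the relevant run of $H$ trades has conditional probability at least $\beta^H$. When it occurs,

$$g_t=\alpha(H+1)-\alpha H(H+1)=-\alpha(H^2-1),$$

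and otherwise $g_t=0$. Since $|g_t|\le\alpha(H+1)^2$ at every arrival under $\pi$, we get

$$G^{\pi^*}\le G^\pi\le-\alpha(H^2-1)\beta^HT+o(T).$$

Combining this with (9) proves the proposition. ∎
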